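# Every Bit Quadruples: Tight Precision Thresholds for Equality under Stochastic Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-layer Transformer with $H$ heads, value dimension $d_v$ and $p$ bits of precision can check equality of strings of length at most $H(d_v+1)p$. Chakrabarti, Pitassi and Alman used this bound to show that a single bit of precision changes expressivity. The bound assumes deterministic rounding. We ask what the threshold becomes under *stochastic rounding*, and determine it up to a constant factor.

In fixed-point arithmetic, the longest equality that can be checked with bounded error has length $\Theta(Hd_v4^p)$. Each extra bit therefore quadruples the length, and is worth four times as many heads. In floating-point arithmetic with $t$ significand bits and constant $H,d_v$, the length is $\Theta(4^t)$, however many exponent bits there are.

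The construction turns rounding noise in the query into a random fingerprint. The matching lower bounds show that a rounded sum is sensitive to only a limited number of its summands.

## 1 Introduction

Transformers are commonly run in low-precision arithmetic, so it matters how much precision a task requires. Chakrabarti, Pitassi and Alman [4] studied this question for the function $\mathsf{EQ}_m$, which tests whether two $m$-bit strings agree. For one head with $d_v=1$, they proved that $\lceil m/2\rceil$ bits are necessary, and gave a matching construction for a promise version. They proposed choosing the precision according to the length of the comparisons that a task involves. We show that the right choice depends exponentially on how numbers are rounded.

**Stochastic Rounding.** Stochastic rounding sends a number to one of its two representable neighbours, with probabilities that make the result unbiased. It is a standard tool in low-precision training [9]; see [7] for a survey. Recent work studies it in Transformer inference [5]. Its theory concerns how accurately a rounded computation follows the exact one [6, 7]. Our concern is what it lets a model compute.

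**Theoretical Understanding of Precision.** Rounding can itself perform computation. Li et al. [13] exploit saturating inner products and observe that rounded addition preserves order. Park et al. [17] and Nowak et al. [15] study the consequences of non-associativity. These works, like [4], round deterministically.

**Equality.** Equality needs $m$ bits of deterministic communication, but only $O(1)$ bits if the players share random coins [12]. This does not settle our question. Different tokens are rounded independently, and attention can only add up their contributions. We show that the query supplies shared coins, and that even so the precision must grow with $m$.

**One-Layer Transformer Limitations.** Communication lower bounds for one layer appear in [18, 2, 4]. Bhattamishra et al. [2] show that equality requires linear size with one layer, while two layers need only logarithmic size. With stochastic rounding we obtain $Hdp=O(\log^3m)$ in one layer, where $d$ is the embedding dimension.

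The closest lower-bound method is that of Kozachinskiy et al. [11], who bound the average sensitivity of a fixed one-layer Transformer in exact arithmetic. We bound the sensitivity of a rounded accumulator in terms of its precision. We know of no earlier precision threshold under stochastic rounding.

### 1.1 Main Results

**Theorem 1.1 (Informal).** *Under stochastic rounding, the largest $m$ for which a one-layer Transformer computes $\mathsf{EQ}_m$, with probability at least $2/3$ on every input, is:*

1. *$\Theta(Hd_v4^p)$ with $p$ bits of fixed-point precision;*
2. *$\Theta(4^t)$ with $t$ significand bits of floating-point precision, for constant $H,d_v$ and any exponent range.*

For one head, the required precision thus falls from at least $m/2$ to $\frac12\log_2m\pm O(1)$. No promise on the strings is needed. The lower bounds allow any embedding dimension, any query dimension and any MLP. In part 2, all the exponent bits together are worth only $O(1)$ significand bits.

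Three further results locate the source of the gain.

- If the query is deterministic, all other rounding noise gives at most a quadratic gain.
- The law $\Theta(Hd_v4^p)$ also governs *deterministic* rounding, if error is averaged over the hardest input distribution.
- For one head with $d_v=1$, the law holds both when overflow saturates and when it produces infinity, as in [4].

The results are asymptotic, and we have not optimized constants.

## 2 Technique Overview

**Input Representation.** The tokens are $y_1,\dots,y_m,z_1,\dots,z_m$, followed by a placeholder at which the answer is read. A Transformer computes $\mathsf{EQ}_m$ *with error $\varepsilon$* if it errs with probability at most $\varepsilon$ on each input. Throughout, $\varepsilon\in(0,1/2)$ is fixed. Appendix A defines the arithmetic.

**Lower Bounds.** The strings reach the output only through $\kappa=H(d_v+1)$ running sums, the numerators and denominators of attention. To reject strings that differ in a single position, these sums must together be sensitive to a constant fraction of the positions. We bound the sensitivity of each sum.

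**Upper Bounds.** The placeholder is rounded once, and its query then meets every key. Its rounding noise is therefore common to $\mathbf y$ and $\mathbf z$. We use this noise to give each pair (position, bit) a pseudorandom attention weight. With alternating values, the numerator becomes a random walk, which stays in range for about $4^p$ steps.

### 2.1 Tradeoff with Fixed-Point Precision

**Theorem 2.1.** *There are $c>0$ and $p_0$, depending only on $\varepsilon$, such that for $p\ge p_0$ bits of fixed-point precision and all $H,d_v$:*

1. *if $m>32H(d_v+1)4^p/(1-2\varepsilon)$, no one-layer Transformer computes $\mathsf{EQ}_m$ with error $\varepsilon$;*
2. *if $m\le cHd_v4^p$, some one-layer Transformer does, with $d=O(p^2+Hd_v)$.*

The *influence* $I$ of an accumulator is the probability that flipping a random bit of a random string changes its final state (Definition A.1). Lemma B.1 shows that some accumulator must have $I\ge(1-2\varepsilon)/\kappa$. The theorem then follows from the next two lemmas, with $t=p-1$.

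**Lemma 2.2 (Fixed-Point Lower Bound).** *A $p$-bit fixed-point accumulator of length $m$ has $I\le32\cdot4^p/m$.*

**Lemma 2.3 (Upper Bound).** *There are $c>0$ and $t_0$, depending only on $\varepsilon$, with the following property. In every format with $t\ge t_0$ significand bits, and for every $m\le cHd_v4^t$, a one-layer Transformer computes $\mathsf{EQ}_m$ with error $\varepsilon$. It has $d=O(t^2+Hd_v)$, query dimension $O(t^2)$ and $O(Hd_v)$ hidden MLP nodes.*

Both are proved in Appendix B.

### 2.2 Tradeoff with Floating-Point Precision

**Theorem 2.4.** *Fix $H$ and $d_v$. There are $c,C>0$ and $t_0$, independent of the exponent range, such that in every format with $t\ge t_0$ significand bits:*

1. *if $m\ge C4^t$, no one-layer Transformer computes $\mathsf{EQ}_m$ with error $\varepsilon$;*
2. *if $m\le c4^t$, some one-layer Transformer does.*

Part 2 is Lemma 2.3. Part 1 follows from Lemma B.1 and the next lemma, with $\eta$ a small multiple of $(1-2\varepsilon)^2/\kappa^2$.

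**Lemma 2.5 (Floating-Point Lower Bound).** *Let $0<\eta<1$, $4^t\ge\eta^{-3}$ and $m\ge\eta^{-9}4^t$. Every accumulator of length $m$ with $t$ significand bits has $I=O(\sqrt\eta)$, with an absolute implied constant.*

*Proof overview.* Counting states is useless, since the exponent range is arbitrary. Instead we cut the input into windows so short that rounding noise cannot change the scale of the sum within a window. If the sum enters a window much larger than the window's own partial sums, most bits of the window are rounded away. Otherwise, the window effectively distinguishes only $O(2^t)$ incoming values, and most earlier bits are forgotten. Hence two random positions rarely both matter. Appendix C gives the proof.

### 2.3 The Source of the Gain

The following statements concern fixed-point precision and are proved in Appendix D.

**Proposition 2.6.** *Suppose the placeholder's query in every head is deterministic. Then computing $\mathsf{EQ}_m$ with error $1/3$ requires $m=O((\kappa p)^2)$.*

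**Corollary 2.7.** *Use any deterministic rounding rule with saturation, and let $p$ be sufficiently large. The largest $m$ such that every input distribution admits a one-layer Transformer for $\mathsf{EQ}_m$ with average error at most $\varepsilon$ is $\Theta(Hd_v4^p)$.*

**Proposition 2.8.** *Suppose that values outside the range become infinite, and that an infinite accumulator never changes again. Under stochastic rounding with $H=d_v=1$, the largest feasible $m$ is still $\Theta(4^p)$, now with $d=O(m)$.*

## 3 Conclusion

The linear relation between precision and equality length in [4] is a property of error-free computation. Stochastic rounding, or a small average error, replaces it with an exponential one.

Two questions remain open. Our floating-point bound is $m=O(\kappa^{18}4^t)$, and the true dependence on $\kappa$ may be linear. Also, we locate the required precision only up to an additive constant, whereas the deterministic threshold of [4] is exact.

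## A Notations and Preliminaries

### A.1 Computations with Bounded Precision

Let $M=2^t-1$. The *format* with $t$ significand bits, exponent range $E\ge0$ and scale $\lambda>0$ is
$$\mathbb F=\{\lambda j2^{-e}:\ j,e\in\mathbb Z,\ |j|\le M,\ 0\le e\le E\}.$$
Its largest element is $\Omega=\lambda M$. The case $E=0$ is fixed-point precision with $p=t+1$ bits. General $E$ gives binary floating point with subnormals, where $t$ includes the hidden bit. The movable binary point allowed in the appendix of [4] is the case $E=t$.

We use two facts, which we verify for $\lambda=1$.

**(F1)** *Distinct $u,v\in\mathbb F$ satisfy $|u-v|\ge2^{-t}\max(|u|,|v|)$.*

The difference is at least $2^{-e}$, where $e$ is the larger of the two exponents. So one number has magnitude at most $M|u-v|$, and both have magnitude at most $(M+1)|u-v|$.

**(F2)** *If $x\in[-\Omega,\Omega]\setminus\mathbb F$ is a sum of two elements of $\mathbb F$, its neighbours in $\mathbb F$ are at most $2^{2-t}|x|$ apart.*

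Take the largest $e\le E$ with $|x|\le M2^{-e}$. Since $x$ is a multiple of $2^{-E}$ outside $\mathbb F$, we have $e<E$. The gap is then at most $2^{-e}<2|x|/M$.

**Stochastic rounding.** Let $\operatorname{clip}(x)=\max(-\Omega,\min(\Omega,x))$, and let $\xi$ be uniform in $[0,1)$. If $\operatorname{clip}(x)\in\mathbb F$, set $\operatorname{rd}(x;\xi)=\operatorname{clip}(x)$. Otherwise let $u<x<v$ be the neighbours of $x$. Set $\operatorname{rd}(x;\xi)=v$ if $\xi<(x-u)/(v-u)$, and $\operatorname{rd}(x;\xi)=u$ if not.

For fixed $\xi$ this map is nondecreasing in $x$. Its mean over $\xi$ is $\operatorname{clip}(x)$.

### A.2 Transformers

All tensors share $t$ and $E$, and each has its own scale. Embedding entries and the results of arithmetic operations are rounded, each with an independent $\xi$. Sums are evaluated from left to right, with each summand first rounded into the format of the sum.

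Let $n=2m+1$. As in [4], the embedding is an arbitrary function of the position and the token. Write $X_i\in\mathbb R^d$ for the rounded embedding of token $i$. Each head computes
$$Q=X_nW^Q,\qquad K_i=X_iW^K,\qquad V_i=X_iW^V,\qquad w_i=2^{\langle Q,K_i\rangle},$$
$$N=\sum_{i=1}^nw_iV_i\in\mathbb R^{d_v},\qquad D=\sum_{i=1}^nw_i,$$
and outputs $N/D$. The base $2$ corresponds to the factor $\ln2$ in the query weights of [4]. A ReLU MLP maps the head outputs to the answer.

Our lower bounds allow the answer to be any randomized function of $X_n$, the queries, and the $\kappa$ coordinates of the sums $N$ and $D$.

### A.3 Accumulators and Influence

**Definition A.1.** An *accumulator* of length $m$ is a list of pairs $a_j(0),a_j(1)\in\mathbb F$. Its *run* on $\mathbf y\in\{0,1\}^m$ is
$$S_0=0,\qquad S_j=\operatorname{rd}(S_{j-1}+a_j(y_j);\xi_j).$$
Let $\mathbf y^i$ be $\mathbf y$ with bit $i$ flipped, and let $S^i$ be the run on $\mathbf y^i$ with the same $\xi_j$. For uniform $\mathbf y$, let $A_i$ be the event $S_m\ne S_m^i$. The *influence* is $I=\frac1m\sum_i\Pr[A_i]$.

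Put $\Delta_j=|a_j(1)-a_j(0)|$. Position $j$ is *active* if $\Delta_j>0$. Otherwise $A_j$ is empty.

We cite three results.

- **Erdős [8].** If at least $r$ positions $j\in J$ have $\Delta_j\ge\Delta>0$, then $\sum_{j\in J}a_j(y_j)$ lies in any given half-open interval of length $\Delta$ with probability at most $1/\sqrt r$.
- **Monotone functions [16, Chapter 2].** A monotone $f:\{0,1\}^m\to\{0,1\}$ satisfies $\sum_i\Pr[f(\mathbf y)\ne f(\mathbf y^i)]\le\sqrt m$.
- **Newman and Szegedy [14].** Suppose two players with private coins each send one message to a referee, who decides $\mathsf{EQ}_m$ with error $1/3$. Then the total message length is at least a constant times $\sqrt m$.

## B Proofs of Section 2.1

### B.1 Lower Bound

Let $\mathcal D_m$ be the distribution that picks $\mathbf y$ and $i$ uniformly, and outputs $(\mathbf y,\mathbf y)$ or $(\mathbf y^i,\mathbf y)$ with equal probability.

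**Lemma B.1.** *If a one-layer Transformer has average error at most $\varepsilon$ on $\mathcal D_m$, then some accumulator of length $m$, with the same $t$ and $E$, has $I\ge(1-2\varepsilon)/\kappa$.*

*Proof.* Run the Transformer on $(\mathbf y,\mathbf y)$ and on $(\mathbf y^i,\mathbf y)$, using the same $\xi$ at corresponding operations. The two error probabilities sum to at most $2\varepsilon$. So the answers differ with probability at least $1-2\varepsilon$.

If all $\kappa$ sums agree after token $m$, the answers agree. Hence one particular sum differs after token $m$ with probability at least $(1-2\varepsilon)/\kappa$.

By averaging, we can fix all rounding variables, except those of the first $m$ additions into this sum, without lowering that probability. The $j$-th summand now depends only on token $j$, so the sum is an accumulator. ∎

*Proof of Lemma 2.2.* Take $\lambda=1$. States and summands are integers, so each step is $x\mapsto\operatorname{clip}(x+a)$.

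Suppose two runs receive the same stretch of summands, with total at least $2M$. The lower run is either clipped at $M$ during the stretch, or ends at no less than $-M+2M$. Either way it visits $M$. At that moment the upper run also equals $M$, so the runs merge. The same holds for a total of at most $-2M$.

Consider a stretch with $64M^2$ active positions. By Erdős's theorem, its total lies in $(-2M,2M)$ with probability at most $4M/(8M)=1/2$. Disjoint stretches are independent. So if $r$ active positions follow $i$, then
$$\Pr[A_i]\le2^{-\lfloor r/(64M^2)\rfloor}.$$
Summing over active $i$ gives $mI\le128M^2\le32\cdot4^p$. ∎

### B.2 The Fingerprint

The fingerprint is a linear sketch with limited independence, in the style of [1]. The chaining argument in part 2 below is standard; compare [3].

Fix $G=2^g\ge2$, an integer $k\ge4$ and a length $\ell$. For $(j,b)\in[\ell]\times\{0,1\}$, choose vectors $c_{j,b}\in\{0,1\}^s$ such that any $k$ or fewer are linearly independent modulo $2$. The vectors $(1,\alpha,\dots,\alpha^{k-1})$, for distinct $\alpha$ in a field of characteristic $2$, achieve this with $s=k\lceil\log_2(2\ell)\rceil$.

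For uniform $r\in\{0,\dots,G-1\}^s$, define
$$L_{j,b}=\langle c_{j,b},r\rangle\bmod G,\qquad \varphi_l(\mathbf y)=\sum_{j\le l}(-1)^j2^{L_{j,y_j}}.$$
A matrix whose rows are independent modulo $2$ has an odd maximal minor, so it is surjective modulo $G$. The $L_{j,b}$ are therefore uniform and $k$-wise independent.

**Lemma B.2.** *For every $\delta>0$ there are $G,k,C$ such that, for all $\ell$ and all $\mathbf y\neq\mathbf z$ in $\{0,1\}^\ell$:*

1. $\Pr[\varphi_\ell(\mathbf y)=\varphi_\ell(\mathbf z)]\le\delta$;
2. $\Pr[\max_l|\varphi_l(\mathbf y)|>C\sqrt\ell]\le\delta$.

*Proof.* **Part 1.** Take $G\ge1/\delta$. The difference $Z=\varphi_\ell(\mathbf y)-\varphi_\ell(\mathbf z)$ is a sum of $\nu\ge1$ terms $\pm(2^{L_{j,0}}-2^{L_{j,1}})$. Under full independence these terms would be i.i.d., bounded and symmetric, with some variance $\sigma^2>0$.

There is a polynomial $f$ with $f(0)=1$ and $\mathbb Ef(\Gamma)^2<\delta$, where $\Gamma$ is a standard Gaussian. To see this, let $h_a$ be the orthonormal Hermite polynomials and set
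$$f=\frac{\sum_{a\le q}h_a(0)h_a}{\sum_{a\le q}h_a(0)^2}.$$
Then $\mathbb Ef(\Gamma)^2=1/\sum_{a\le q}h_a(0)^2$. This tends to $0$ as $q$ grows, because $h_{2a}(0)^2=\binom{2a}a4^{-a}$ is not summable.

Under full independence, the moments of $Z/(\sigma\sqrt\nu)$ converge to those of $\Gamma$. So there is $\nu_0$ such that for $\nu>\nu_0$,
$$\Pr[Z=0]\le\mathbb Ef\big(Z/(\sigma\sqrt\nu)\big)^2\le\delta.$$
The expectation is unchanged under $k$-wise independence once $k\ge4\deg f$, so this bound holds for our variables.

Also take $k\ge2\nu_0$. If $\nu\le\nu_0$, the variables in $Z$ are then fully independent. After conditioning on all but one, at most one value of the last gives $Z=0$. Hence $\Pr[Z=0]\le1/G\le\delta$.

**Part 2.** The signs alternate, so the means of the terms contribute at most $2^G$ to any $|\varphi_l|$. Now centre the terms. By $4$-wise independence, their sum over an interval of length $u$ has fourth moment at most $3u^2\,16^G$.

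There are at most $\ell/u$ dyadic intervals of length $u$ in $[\ell]$. The largest absolute sum over these intervals thus has $L^4$ norm at most $2^G(3\ell u)^{1/4}$.

Every prefix is a disjoint union of dyadic intervals of distinct lengths. Summing over powers of two $u\le\ell$ gives $\mathbb E\max_l|\varphi_l|=O(2^G\sqrt\ell)$. Markov's inequality finishes the proof. ∎

### B.3 Upper Bound

*Proof of Lemma 2.3.* Apply Lemma B.2 with $\delta=\varepsilon/3$, and consider a length $\ell\le(M/(2C))^2$. Put $U=s(G-1)=O(t)$ and $Y=G(U+1)$. For large $t$ we have $4Y\le M$ and $2^G\le M$.

The head outputs have scale $1/M$, and all other tensors have scale $1$. At scale $1$, integer arithmetic is exact except for clipping.

**Embedding and Query.** The placeholder's embedding has one coordinate equal to $1$ and $gs$ coordinates equal to $M-\frac12$. Each of the latter is rounded to $M-1$ or $M$ with equal probability. Subtracting $M-1$ times the constant coordinate gives a fair coin in $\{0,1\}$. These $gs$ coins are the binary digits of $r$.

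Thus $W^Q$ can make each coordinate of $Q$ equal to the constant $1$ or to any chosen coin, with repetition allowed. Every token stores its key and its values in further embedding coordinates, which $W^K$ and $W^V$ copy. All heads share $W^Q$ and $W^K$.

**Logits.** We construct a key $K_{j,b}$ whose rounded inner product with $Q$ is $L_{j,b}$. Let $u=\langle c_{j,b},r\rangle\in[0,U]$, which is an integer linear form in the coins. An affine form $\alpha=\alpha_0\pm Gu$ can be added to the running inner product using $gs+1$ coordinates.

Suppose the running value is $x$. Adding $-\alpha$, $-M$, $+M$, $+\alpha$ in turn gives
$$x\ \to\ x-\alpha\ \to\ \max(x-\alpha,0)-M\ \to\ \max(x-\alpha,0)\ \to\ \max(x,\alpha).$$
Exchanging $-M$ and $+M$ gives $\min(x,\alpha)$. An inner product can therefore evaluate a max-min string in the sense of [10].

Starting from $x=0$, perform the following for $a=0,1,\dots,U$:
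$$x\leftarrow\max\big(x,\ (a\bmod G)+G(u-a)\big),\qquad x\leftarrow\min\big(x,\ (a\bmod G)-G(u-a)\big).$$
Round $a=u$ sets $x=u\bmod G$. In every later round the first form is negative and the second is at least $G$, so $x$ does not change. The result is $L_{j,b}$.

No unintended clipping occurs. Between updates, $x$ is $0$ or one of the forms. Each of $|x|$, $|\alpha|$, $|\alpha_0|$ and $Gu$ is at most $Y$. Apart from the deliberate shifts by $\pm M$, every partial sum thus has magnitude at most $4Y\le M$.

All key entries are integers in $[-M,M]$. The layout of $Q$ does not depend on $(j,b)$, and it has $O(Ugs)=O(t^2)$ coordinates. The weights $2^{L_{j,b}}$ are represented exactly.

**Denominator.** Give the placeholder value $0$ and logit $t$, using a constant coordinate of $Q$. Its weight is $\operatorname{clip}(2^t)=M$, so $D=M$. The head output $N/M$ is then exact, and MLP weights $\pm M$ recover $\pm N$.

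**Numerator and MLP when $Hd_v=1$.** Take $\ell=m$. Token $y_j$ has key $K_{j,y_j}$ and value $(-1)^j$. Token $z_j$ has key $K_{j,z_j}$ and value $-(-1)^j$.

The exact partial sums are first $\varphi_l(\mathbf y)$ and then $\varphi_\ell(\mathbf y)-\varphi_l(\mathbf z)$. With probability at least $1-2\delta$, they all have magnitude at most $2C\sqrt\ell\le M$. In that case $N=\varphi_\ell(\mathbf y)-\varphi_\ell(\mathbf z)$. The MLP outputs
$$\operatorname{ReLU}\big(1-\operatorname{ReLU}(N)-\operatorname{ReLU}(-N)\big),$$
which is the indicator of $N=0$. The error is at most $3\delta$.

**Numerator and MLP when $Hd_v\ge2$.** Split the positions into at most $\lfloor Hd_v/2\rfloor$ blocks of length at most $\ell=\lfloor(M/(2C))^2\rfloor$. Give each block two numerator coordinates, $N'$ and $N''$.

A token at position $j$ of its block, holding bit $b$, has key $K_{j,b}$. Its value is $(-1)^j$ in coordinate $N'$ if it belongs to $\mathbf y$, and $(-1)^j$ in coordinate $N''$ if it belongs to $\mathbf z$. Its other values are $0$.

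If $\mathbf y=\mathbf z$, the two coordinates of each block receive the same nonzero summands in the same order. They agree even if clipping occurs. If $\mathbf y\ne\mathbf z$, apply Lemma B.2 to one block where the strings differ. For that block, $N'\ne N''$ with probability at least $1-3\delta$.

The MLP outputs
$$\operatorname{ReLU}\Big(1-\sum_{\text{blocks}}\big(\operatorname{ReLU}(N'-N'')+\operatorname{ReLU}(N''-N')\big)\Big).$$
Clipping preserves the sign of an integer, so this is $1$ if all pairs agree and $0$ otherwise.

In both cases the construction covers every $m\le cHd_v4^t$, for some $c=c(\varepsilon)>0$. ∎

## C Tradeoff with Floating-Point Precision

We establish three properties of rounded sums and then prove Lemma 2.5.

**Lemma C.1 (Thresholds).** *For every time $\tau$ and every real $\theta$,*
$$\sum_i\Pr[\text{exactly one of }S_\tau,S^i_\tau\text{ is at least }\theta]\le\sqrt m.$$

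*Proof.* Fix the $\xi_j$, and relabel the bits so that $a_j(1)\ge a_j(0)$ for all $j$. The indicator of $S_\tau\ge\theta$ is then a monotone function of $\mathbf y$. Apply the bound from Section A.3 and average over the $\xi_j$. ∎

**Lemma C.2 (Merging).** *Let two runs start at $u,v\in\mathbb F$ and use the same fixed summands and the same rounding variables. Let $B>0$. The probability that they end in different states, and that the first has magnitude at least $B$ at some time, is at most $2^t|u-v|/B$.*

*Proof.* The runs keep their order, and $\operatorname{clip}$ is $1$-Lipschitz. Their distance is therefore a nonnegative supermartingale.

On the event in question the runs differ at all times. By (F1), their distance is at least $2^{-t}B$ at some time. The maximal inequality for nonnegative supermartingales gives the bound. ∎

The next lemma uses the martingale view of rounding errors from [6].

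**Lemma C.3 (Tracking).** *Fix a start $S_0\in\mathbb F$ and $T$ summands in $\mathbb F$. Let $P_0=0,P_1,\dots,P_T$ be their exact partial sums, and suppose $\rho=\max_l|P_l|>0$. With probability $1-O(T4^{-t})$, both of the following hold:*

- *(a) $\max_{0\le l\le T}|S_l|\ge\min(\Omega,\rho/4)$;*
- *(b) if $|S_0|\ge8\rho$, then $|S_l|\ge|S_0|/2$ for all $l\le T$.*

*Proof.* Put
$$\mu=|S_0|+\rho,\qquad C_l=\operatorname{clip}(S_{l-1}+P_l-P_{l-1}),\qquad R_l=\sum_{h\le l}(S_h-C_h).$$
Then $R$ is a martingale. Stop it when $|R_l|$ first exceeds $\mu/16$.

Up to and including the stopping time, we have $|C_l|\le2\mu$. Indeed, if no earlier step was clipped, then $|C_l|\le|S_0+P_l+R_{l-1}|\le2\mu$. If the first clipped step is $h<l$, then $|C_l|\le\Omega<|S_0+P_h+R_{h-1}|\le2\mu$.

By (F2), each increment of the stopped martingale has conditional variance $O(\mu^24^{-t})$. Chebyshev's inequality shows that $\max_l|R_l|\le\mu/16$ with probability $1-O(T4^{-t})$. Assume this event.

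Claim (a) is immediate if some step is clipped or if $|S_0|\ge\rho/4$. Otherwise choose $l$ with $|P_l|=\rho$. Then $|S_l|\ge\rho-\rho/4-5\rho/64>\rho/4$.

For (b), assume by symmetry that $S_0\ge8\rho$. We show by induction on $l$ that $S_l>S_0/2$ and that step $l$ is not clipped at $-\Omega$. Let $h<l$ be the last clipped step, or $h=0$ if there is none. Then $S_h\ge S_0$.

The value before clipping at step $l$ is
$$S_h+(P_l-P_h)+(R_{l-1}-R_h)\ \ge\ S_0-2\rho-\mu/8\ >\ S_0/2.$$
If this value is clipped, then $S_l=\Omega\ge S_0$. Otherwise $S_l$ is the same expression with $R_l$ in place of $R_{l-1}$, and it obeys the same bound. ∎

*Proof of Lemma 2.5.* Set
$$T=\lceil\eta4^t\rceil\le2\eta4^t,\qquad\beta=\eta^{3/2},\qquad\Lambda=8\eta^{-5/2}.$$
Cut $[m]$ into windows of $T$ consecutive positions, leaving fewer than $T$ positions at the end.

Fix a window $J=\{\tau+1,\dots,\tau+T\}$, and define
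$$\rho=\max_{l\in J}\Big|\sum_{h=\tau+1}^la_h(y_h)\Big|,\qquad B=\min(\Omega,\rho/4),\qquad\gamma=\eta2^{-t}B.$$
These quantities depend only on the bits in $J$.

**Five events.** Let $i\le\tau$, and let $j\in J$ be active. If $A_i$ and $A_j$ both occur, so does one of the following.

1. $\rho<\beta2^t\Delta_j$.
2. $\rho>0$, and a conclusion of Lemma C.3 fails for the run $S$ on $J$, started at $S_\tau$.
3. $A_j$ occurs and $|S_j|\ge4\eta^{-1}2^t\Delta_j$.
4. $\rho>0$, $|S_\tau|\le4\Lambda B$ and $|S_\tau-S^i_\tau|>\gamma$.
5. $\rho>0$, $|S_\tau-S_\tau^i|\le\gamma$, $A_i$ occurs, and $|S_l|\ge B$ for some $l\ge\tau$.

To verify this, suppose events 1 and 2 fail. Then $\rho>0$ and both conclusions of Lemma C.3 hold. If $|S_\tau|\ge\Lambda\rho$, conclusion (b) gives $|S_j|\ge\Lambda\beta2^t\Delta_j/2$, which is event 3. Otherwise $|S_\tau|\le\min(\Omega,\Lambda\rho)\le4\Lambda B$, and conclusion (a) gives event 4 or event 5.

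**Event 1.** Let $r_j$ be the number of $l\in J$ with $\Delta_l\ge\Delta_j$. Erdős's theorem, applied to the total over $J$, bounds the probability by $(2\beta2^t+1)/\sqrt{r_j}$. We have $\sum_jr_j^{-1/2}\le2\sqrt T$ and $\beta2^t\ge1$. The sum of these probabilities over $j$ is therefore at most $6\beta2^t\sqrt T\le6\eta T$.

**Event 2.** Condition on $\mathbf y$ and $\xi_1,\dots,\xi_\tau$. By Lemma C.3, the probability is $O(T4^{-t})=O(\eta)$.

**Event 3.** The runs $S$ and $S^j$ agree at time $j-1$, so $\mathbb E|S_j-S_j^j|\le\Delta_j$. On event 3 they differ at time $j$, and by (F1) they differ by at least $4\Delta_j/\eta$. By Markov's inequality, the probability is at most $\eta/4$.

**Event 4.** Condition on the bits in $J$. This fixes $B$ and $\gamma$ without affecting the law of $(S_\tau,S_\tau^i)$.

On event 4, some multiple $\theta$ of $\gamma$ with $|\theta|\le4\Lambda B+\gamma$ separates $S_\tau$ from $S^i_\tau$ in the sense of Lemma C.1. There are $O(\eta^{-7/2}2^t)$ such multiples. The sum of the probabilities over $i$ is therefore $O(\eta^{-7/2}2^t\sqrt m)$. This is $O(\eta m)$, because $\sqrt m\ge\eta^{-9/2}2^t$.

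**Event 5.** Condition on $\mathbf y$ and $\xi_1,\dots,\xi_\tau$. After time $\tau$, the runs $S$ and $S^i$ receive the same summands. By Lemma C.2, the probability is at most $2^t\gamma/B=\eta$.

**Wrapping up.** The five bounds give
$$\sum_{i\le\tau}\sum_{j\in J}\Pr[A_i\cap A_j]=O(\eta mT).$$
There are at most $m/T$ windows. At most $3mT=O(\eta m^2)$ ordered pairs lie in a common window or involve a leftover position. Hence
$$(mI)^2\le\mathbb E\Big[\Big(\sum_i\mathbf 1_{A_i}\Big)^2\Big]=\sum_{i,j}\Pr[A_i\cap A_j]=O(\eta m^2),$$
and $I=O(\sqrt\eta)$. ∎

## D Proofs of Section 2.3

*Proof of Proposition 2.6.* We give a protocol with a referee and private coins. Both players know the queries. Alice simulates the tokens of $\mathbf y$ and sends the $\kappa$ resulting states.

Bob simulates the tokens of $\mathbf z$ to obtain their summands. In units of the scale, his effect on each sum is a composition of maps $x\mapsto\operatorname{clip}(x+a)$. By induction, such a composition has the form $x\mapsto\min(v,\max(u,x+w))$, for integers $-M\le u\le v\le M$ and $w$. We may take $|w|\le2M$, since the map is otherwise constant on $[-M,M]$. Bob sends $(u,v,w)$ for each sum.

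The referee applies these maps, then simulates the placeholder and the MLP. The protocol uses $O(\kappa p)$ bits, so $\sqrt m=O(\kappa p)$ by [14]. ∎

*Proof of Corollary 2.7.* In the construction of Lemma 2.3, the coins are the only random roundings. Given an input distribution, some fixed outcome of the coins has average error at most $\varepsilon$. Write this outcome into the placeholder's embedding. Every operation is now exact or clipped, so the rounding rule is irrelevant.

For the lower bound, use $\mathcal D_m$. Fixed-point addition is exact apart from clipping, whatever the rounding rule. The proofs of Lemmas B.1 and 2.2 therefore apply unchanged. ∎

*Proof of Proposition 2.8.* **Lower bound.** The proof of Lemma B.1 is unchanged. Bit $i$ now matters only if the accumulator is finite at time $i-1$.

A stretch with $100M^2$ active positions forces overflow from every finite start with probability at least $1/2$. Either it offers an infinite summand, which is chosen with probability at least $1/2$, or its total lies in $[-2M,2M]$ with probability at most $(4M+1)/(10M)\le1/2$. If $r$ active positions precede $i$, it follows that $\Pr[A_i]\le2^{-\lfloor r/(100M^2)\rfloor}$. Hence $mI\le200M^2$.

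**Upper bound.** Let $m=\lfloor c'M^2\rfloor$ for a small constant $c'$, and modify the construction for $Hd_v=1$, with $\delta=\varepsilon/4$. Give each pair $(j,b)$ its own $g$ coins, as the binary digits of $L_{j,b}$. Then $d=O(m)$, the logits need no clipping, and the proof of Lemma B.2 still applies. Give the placeholder logit $0$.

Give the denominator scale $\lambda=2^{G+2}n/M$. For large $p$, each weight is rounded to $0$ or $\lambda$ as it enters $D$. Conditioned on the weights, $D/\lambda$ is a sum of independent Bernoulli variables with total mean in $[2^{-G-2}M,\ M/8]$. By Chebyshev's inequality, it lies in $[2^{-G-3}M,\ M]$ with probability $1-o(1)$.

Give the output scale $1/(\lambda M)$. On the event above, $N/D$ has magnitude between $|N|$ and $2^{G+3}|N|$ in these units. If $c'$ is small enough, then with probability at least $1-2\delta-o(1)$ nothing overflows, and the rounded output is zero exactly when $\varphi_m(\mathbf y)=\varphi_m(\mathbf z)$.

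The same MLP, with first-layer weights $\pm\lambda M$ at their own scale, tests for zero. The error is at most $3\delta+o(1)\le\varepsilon$ for large $p$. ∎
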